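\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}
\def\P{\mathbb P}\def\E{\mathbb E}\def\R{\mathbb R}\def\Z{\mathbb Z}\def\N{\mathbb N}
\def\M{\mathcal M}\def\F{\mathcal F}\def\al{\alpha}\def\ka{\kappa}\def\e{\varepsilon}
\def\bi{\mathbf i}\def\bu{\mathbf u}

\begin{document}

\title{Entropy of the delay and almost sure stability of neutral stochastic delay differential equations with Markovian switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Markovian switching can stabilize a neutral stochastic delay differential equation in mean square even if the neutral term is expanding in some modes. This paper asks whether the sample paths are then stabilized too. We assume irreducible switching, coefficients of linear growth, and a bounded delay $\delta$ that stays away from zero. The answer depends on the topological entropy of the map $\tau(t)=t-\delta(t)$. Let $\delta$ be continuous and periodic, with $\tau$ constant on no interval. Then mean-square exponential stability implies almost sure exponential stability for all equations with a linear neutral term if and only if this entropy is zero. The entropy is zero if $\delta'\le1$, and the bound $1$ cannot be raised. For fast switching among invertible neutral matrices that form an irreducible family and have some exponentially growing product, we find the critical entropy. Above it, no choice of drift and diffusion gives almost sure stability. We also exhibit scalar linear equations whose solutions are almost surely exponentially unbounded, although their Euler--Maruyama approximations tend to zero almost surely for all small step sizes.

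\medskip
\noindent{\bf Key words.} neutral stochastic delay differential equations; Markovian switching; almost sure exponential stability; topological entropy; Euler--Maruyama approximations

\medskip
\noindent{\bf Mathematics subject classification.} 34K50, 60H10, 37E10, 65C30
\end{abstract}

\section{Introduction}

This work studies the relation between mean-square and almost sure stability for neutral stochastic delay differential equations (NSDDEs) with Markovian switching. In these equations, introduced in \cite{K03}, the drift, the diffusion and the neutral term all depend on a finite Markov chain.

For a constant delay, moment exponential stability is known to imply almost sure exponential stability under growth conditions; see \cite[Theorem 5.3]{K03} and \cite[Theorem 4.1]{LY}. Further criteria are given in \cite{MSY}, and time-varying or non-differentiable delays are treated in \cite{CSL,MCWM}. Yang and Tran \cite{YT} recently obtained a mean-square criterion for an arbitrary bounded Borel delay. Their example has the delay $2-\cos t$, which violates the customary condition $\sup\delta'<1$, and it shows that switching can compensate for an unstable drift.

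The standing hypothesis in this theory, from \cite{K03} to \cite{YT} and the recent ergodic results of \cite{ZX}, is that the neutral term is a contraction in every mode. Can switching also compensate for an expanding neutral term? In mean square it can. If the delay is bounded away from zero, the criterion of \cite{YT} holds with an averaged contraction constant (Theorem \ref{thm:ms}). This is a modest extension, and the shape of the delay plays no role in it. It leads to the question that we address: for which delays do the sample paths inherit this stability?

The answer is given by the topological entropy $h(\delta)$ of the map $\tau(t)=t-\delta(t)$. The value of the solution at time $t$ involves the modes at the times $t,\tau(t),\tau^2(t),\dots$. A moment concerns one such orbit, whereas a sample path contains all of them. If $\tau$ folds, there may be exponentially many distinguishable orbits, and some of them meet the expanding modes unusually often. Under the assumptions of Section \ref{sec:for}, we prove the following.

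\begin{itemize}
\item For Borel delays and Lipschitz neutral terms, an upper bound for the sample Lyapunov exponent in terms of $h(\delta)$ (Theorem \ref{thm:up}).
\item For continuous periodic delays, fast switching and an irreducible family of invertible neutral matrices, a lower bound that does not involve the drift or the diffusion (Theorem \ref{thm:low}). If some product of the matrices grows exponentially, the two bounds determine a critical entropy (Corollary \ref{cor:thr}). In dimension one, with neutral coefficients $D_i$ and stationary law $\pi$, it equals
$-\ln\inf_{\beta>0}\sum_i\pi_i|D_i|^\beta$.
\item For a continuous periodic delay with $\tau$ constant on no interval, mean-square exponential stability implies almost sure exponential stability for all equations with a linear neutral term if and only if $h(\delta)=0$ (Theorem \ref{thm:iff}). No contraction is assumed.
\end{itemize}
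Delays with $\delta'\le1$ have zero entropy, while for each $\eta>0$ there is a smooth periodic delay of positive entropy with $|\delta'|\le1+\eta$. Thus a bound on $\delta'$, although unnecessary in mean square, matters for the paths, and the example of \cite{YT} lies exactly on the boundary.

One may next ask whether a simulation would reveal the instability. Under the mean-square criterion it would not. The Euler--Maruyama (EM) approximations are almost surely exponentially stable for all small step sizes, whatever the entropy (Theorem \ref{thm:em}).

Several ideas come from other areas. M\"uller, Otto and Radons \cite{MOR} viewed $\tau$ as a circle map in order to classify deterministic delay systems. Deterministic difference equations with time-dependent delay are studied in \cite{MM}. It is classical that neutral equations propagate discontinuities and that their stability is tied to that of the difference operator \cite{HV}. Our formula for the growth rate has the form of the Hammersley--Kingman--Biggins speed of a branching random walk \cite{H,Ki,Bi}, and the proof uses selection of a fixed number of particles, as in \cite{BG}. To our knowledge, the entropy of the delay has not previously been connected with the stability of these equations.

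Section \ref{sec:for} sets up the problem. Sections \ref{sec:st} and \ref{sec:un} treat the stability and the instability of the exact solutions. Section \ref{sec:em} deals with the EM approximations and gives an explicit example. Section \ref{sec:con} lists some remaining questions.

\paragraph{Notation.} We write $|\cdot|$ for the Euclidean and trace norms, $\|D\|$ for the operator norm of a matrix, and $\|\xi\|$ for the supremum norm of a function on $[-r,0]$. The norm of $L^2(\P)$ is $\|\cdot\|_2$, and $\N_0=\N\cup\{0\}$. The $k$th iterate of $\tau$ is $\tau^k$, and we often write $\tau^kt$ for $\tau^k(t)$. The length of a word $\bu$ is $|\bu|$. The letter $C$ denotes a finite constant that may change from line to line.

\section{Formulation}\label{sec:for}

Let $Q=(q_{ij})$ be an irreducible generator on a finite set $\M$, with stationary law $\pi$. Let $\al(t)$ be a right-continuous Markov chain with generator $\nu Q$, where $\nu>0$ is the \emph{switching speed}, and put $P(s)=e^{s\nu Q}$. Let $w(t)$ be an $m$-dimensional Brownian motion. We assume that $\F_0$, $w$ and $\al$ are independent, and that $\{\F_t\}$ is the usual augmentation of the filtration they generate.

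Fix $0<r_0\le r$ and a Borel function $\delta:\R\to[r_0,r]$, and put $\tau(t)=t-\delta(t)$. We consider the equation in $\R^d$
\begin{equation}\label{main}
\begin{aligned}
Z(t)&=X(t)-G(X(\tau t),\al(t)),\\
dZ(t)&=f(X(t),X(\tau t),\al(t))\,dt+g(X(t),X(\tau t),\al(t))\,dw(t),\qquad t\ge0.
\end{aligned}
\end{equation}
The initial condition is $\al(0)=i_0$ and $X=\xi$ on $[-r,0]$, where $\xi$ is a bounded $\F_0$-measurable random continuous function. As in \cite{YT}, the process $Z$ is continuous, so $X$ may jump when the mode changes.

Throughout, $f$ and $g$ are locally Lipschitz in $(x,y)$, and
\begin{equation}\label{growth}
|f(x,y,i)|+|g(x,y,i)|\le C(|x|+|y|).
\end{equation}
The map $G_i=G(\cdot,i)$ vanishes at $0$ and has Lipschitz constant $\ka_i$. We do not require $\ka_i<1$. Solving successively on intervals of length $r_0$ gives a unique global solution. Its paths are locally bounded, and $\E|X(t)|^2\le C\E\|\xi\|^2$ on each bounded interval. We call the neutral term \emph{linear} if $G_i(y)=D_iy$ for matrices $D_i$.

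\begin{defn}
Eq.~\eqref{main} is \emph{mean-square exponentially stable with rate} $\lambda>0$ if there is $K$ such that $\E|X(t)|^2\le Ke^{-\lambda t}\E\|\xi\|^2$ for all $t\ge0$ and all initial conditions. It is \emph{almost surely exponentially stable} if, for all initial conditions,
\[
\chi(X):=\limsup_{t\to\infty}t^{-1}\ln|X(t)|<0\quad\text{a.s.}
\]
\end{defn}

We define the entropy by spanning sets, following Bowen \cite{Bo}. Let $S(x,n,\eta)$ be the least size of a set $E\subset\R$ with the following property: for each $t\in[x,x+1]$ there is $s\in E$ such that $|\tau^kt-\tau^ks|\le\eta$ for $0\le k<n$. The \emph{entropy of the delay} is
\[
h(\delta)=\sup_{\eta>0}\ \limsup_{n\to\infty}\frac1n\ln\sup_{x\in\R}S(x,n,\eta)\in[0,\infty].
\]

\begin{lem}\label{lem:ent}
\begin{itemize}
\item[\rm(a)] If $\tau$ is nondecreasing, then $h(\delta)=0$.
\item[\rm(b)] If $\delta$ is continuous and $T$-periodic, then $h(\delta)$ is the topological entropy of the map induced by $\tau$ on the circle $\R/T\Z$.
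\item[\rm(c)] For each $\eta>0$ there is a smooth positive periodic delay with $|\delta'|\le1+\eta$ and $h(\delta)>0$.
\end{itemize}
\end{lem}

\begin{proof}
(a) On $[x,x+1]$, each of the $n$ functions $\lfloor\tau^kt/\eta\rfloor$, $k<n$, is nondecreasing and takes at most $(1+nr)/\eta+2$ values. Together they take $O(n^2)$ values, uniformly in $x$. Choose one point for each value.

(b) The map $\tau$ is uniformly continuous. Hence, for small $\eta$, two orbits that stay $\eta$-close on the circle have lifts that stay $\eta$-close on $\R$. The spanning numbers therefore agree up to bounded factors.

(c) For large $k$ there is a smooth $F$ with $F(t+1)=F(t)+1$, $-\eta\le F'\le2$, and $F(t)=2t$ on $[0,\frac12+2^{-k}]$. Put $\tau=F-c$ with a large integer $c$. Then $\tau^k$ maps each of the disjoint intervals $[0,2^{-k}]$ and $[\frac12,\frac12+2^{-k}]$ onto an integer translate of $[0,1]$. For every $l$, this gives $2^l$ orbits that separate by a fixed distance within $kl$ steps. Thus $h(\delta)\ge k^{-1}\ln2$.
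\end{proof}

To convert a growth rate per iterate of $\tau$ into a rate per unit time, put
\[
\rho_-=\lim_{n\to\infty}\inf_t\frac{t-\tau^nt}n,\qquad \rho_+=\lim_{n\to\infty}\sup_t\frac{t-\tau^nt}n.
\]
The limits exist by super- and subadditivity, and they lie in $[r_0,r]$. Let $\underline R(\gamma)$ and $\overline R(\gamma)$ be the smaller and the larger of $\gamma/\rho_-$ and $\gamma/\rho_+$.

For a word $\bi=(i_1,\dots,i_n)$ of modes, let $\ka(\bi)$ be the Lipschitz constant of $G_{i_1}\circ\dots\circ G_{i_n}$. Put $L_0(t)=1$ and
\[
L_n(t)=\ka\big(\al(t),\al(\tau t),\dots,\al(\tau^{n-1}t)\big).
\]
Let $\bar L_n(t)$ be the same quantity for a stationary version $\bar\al$ of the chain, indexed by $\R$. For $\beta>0$ define
\[
\Lambda_\nu(\beta)=\limsup_{n\to\infty}\frac1n\ln\sup_t\E\bar L_n(t)^\beta,\qquad
\Lambda(\beta)=\lim_{n\to\infty}\frac1n\ln\sum_{|\bi|=n}\pi_{i_1}\cdots\pi_{i_n}\ka(\bi)^\beta.
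\]
The second limit exists by submultiplicativity. For a scalar linear neutral term, $\Lambda(\beta)=\ln\sum_i\pi_i|D_i|^\beta$. Let $\mu_\nu=\max_{i,j}P_{ij}(r_0)/\pi_j$. Then $P_{ij}(s)\le\mu_\nu\pi_j$ for $s\ge r_0$, so
\begin{equation}\label{mix}
\Lambda_\nu(\beta)\le\Lambda(\beta)+\ln\mu_\nu,\qquad\text{and}\qquad\lim_{\nu\to\infty}\mu_\nu=1.
\end{equation}
Finally, for $0\le h<\infty$ put
\[
\gamma_*(h)=\inf_{\beta>0}\frac{h+\Lambda(\beta)}\beta.
\]

\section{Stability of the exact solutions}\label{sec:st}

We begin with mean-square stability, under the hypothesis used in \cite{YT}.
\begin{itemize}
\item[(H)] There are $p_i>0$ and $c_0,c_1,c_2\ge0$ such that, for all $(x,y,i)$ and $z=x-G(y,i)$,
\[
2z^\top f(x,y,i)+|g(x,y,i)|^2+\nu\sum_jq_{ij}\frac{p_j}{p_i}|z|^2\le-c_0|z|^2+c_1|x|^2+c_2|y|^2.
\]
\end{itemize}
Put $r_p=\max_ip_i/\min_ip_i$, and define $\bar\ka\ge0$ by
\[
\bar\ka^2=\max_i\sum_jP_{ij}(r_0)\ka_j^2.
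\]
Then $\bar\ka\le\max_i\ka_i$, and $\bar\ka^2\to\sum_j\pi_j\ka_j^2$ as $\nu\to\infty$. Since $P(s)=P(s-r_0)P(r_0)$, we also have
\begin{equation}\label{kbar}
\sum_jP_{ij}(s)\ka_j^2\le\bar\ka^2\quad\text{for } s\ge r_0,\ i\in\M.
\end{equation}

\begin{thm}\label{thm:ms}
Assume {\rm(H)}, $\bar\ka<1$ and $c_0>r_p(c_1+c_2)/(1-\bar\ka)^2$. Then Eq.~\eqref{main} is mean-square exponentially stable with every rate $\lambda\in(0,c_0)$ such that
\begin{equation}\label{rate}
\bar\ka e^{\lambda r/2}+\Big(\frac{r_p(c_1+c_2e^{\lambda r})}{c_0-\lambda}\Big)^{1/2}<1.
\end{equation}
All small $\lambda>0$ satisfy this condition.
\end{thm}

\begin{proof}
The last assertion follows by continuity. Fix $t_1>r$, and put
\[
x_*=\sup_{-r\le t\le t_1}e^{\lambda t/2}\|X(t)\|_2,\qquad z_*=\sup_{0\le t\le t_1}e^{\lambda t/2}\|Z(t)\|_2,\qquad a=(\E\|\xi\|^2)^{1/2}.
\]
For $t\ge r$, conditioning on $\F_{\tau t}$ and using \eqref{kbar} gives $\|G(X(\tau t),\al(t))\|_2\le\bar\ka\|X(\tau t)\|_2$. Hence
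\[
x_*\le Ca+z_*+\bar\ka e^{\lambda r/2}x_*.
\]
It\^o's formula for $e^{c_0t}p_{\al(t)}|Z(t)|^2$ and (H) give
\[
\E|Z(t)|^2\le r_pe^{-c_0t}\E|Z(0)|^2+r_p\int_0^te^{-c_0(t-s)}\big(c_1\E|X(s)|^2+c_2\E|X(\tau s)|^2\big)ds.
\]
Therefore $z_*^2\le Ca^2+r_p(c_1+c_2e^{\lambda r})x_*^2/(c_0-\lambda)$. By \eqref{rate}, the two inequalities yield $x_*\le Ca$, with $C$ independent of $t_1$.
\end{proof}

We turn to the paths. For $t\ge0$, let $N(t)=\min\{k:\tau^kt<0\}$. The next lemma passes from one orbit of $\tau$ to all orbits, at the cost of the entropy.

\begin{lem}\label{lem:all}
Let $h(\delta)<\infty$, $\beta>0$ and $\beta\gamma>h(\delta)+\Lambda_\nu(\beta)$. Almost surely there is a random constant $C$ such that
\[
L_n(t)\le C(1+t)^{2/\beta}e^{\gamma n}\quad\text{for all } t\ge0 \text{ and } 0\le n\le N(t).
\]
\end{lem}

\begin{proof}
Since $\pi_{i_0}>0$, it suffices to treat $\bar\al$. Put $\bar q=\nu\max_i|q_{ii}|$ and $c=\min_{i,j}P_{ij}(r_0)>0$. Then $\pi_j\ge c$, $P_{ij}(s)\ge c$ for $s\ge r_0$, and $|P_{ij}'|\le\bar q$.

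Let $\eta<r_0/2$, and let $s_1<\dots<s_n$ have gaps at least $r_0$. We claim that
\begin{equation}\label{window}
\P\big(\bar\al\text{ visits }j_k\text{ in }[s_k-\eta,s_k+\eta]\text{ for all }k\big)
\le\Big(1+\frac{4\eta\bar q}c\Big)^n\P\big(\bar\al(s_k)=j_k\text{ for all }k\big).
\end{equation}
Apply the strong Markov property at the first visit to $j_k$ in the $k$th window. A visit to $j_{k+1}$ in the next window requires either that state at its left endpoint or a jump inside it. Its conditional probability is thus at most $P_{j_kj_{k+1}}(s_{k+1}-s_k)+4\eta\bar q$. The first window contributes at most $\pi_{j_1}+2\eta\bar q$. Multiplying these bounds proves \eqref{window}.

For $x\in\N_0$, choose a spanning set $E_{x,n}$ of size $S(x,n,\eta)$. Let $\Omega(s,\bi)$ be the event that $\bar\al$ visits $i_{k+1}$ within distance $\eta$ of $\tau^ks$ for each $0\le k<n$. Then
\[
\sup_{t\in[x,x+1]}\bar L_n(t)^\beta\le V_{x,n}:=\sum_{s\in E_{x,n}}\sum_{|\bi|=n}\ka(\bi)^\beta\mathbf 1_{\Omega(s,\bi)}.
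\]
By \eqref{window},
\[
\E V_{x,n}\le S(x,n,\eta)\,(1+4\eta\bar q/c)^n\sup_s\E\bar L_n(s)^\beta.
\]
For small $\eta$, this is at most $C\zeta^ne^{\beta\gamma n}$ with $\zeta<1$, uniformly in $x$. Hence $\sum_{x,n}(1+x)^{-2}e^{-\beta\gamma n}V_{x,n}$ has finite expectation and is a.s.\ finite.
\end{proof}

\begin{thm}\label{thm:up}
Let $h(\delta)<\infty$, $\beta>0$ and $\beta\gamma>h(\delta)+\Lambda_\nu(\beta)$. Then every solution satisfies
\[
\chi(X)\le\max\{\chi(Z),\overline R(\gamma)\}\quad\text{a.s.}
\]
In particular, a mean-square exponentially stable equation is almost surely exponentially stable if $h(\delta)+\Lambda_\nu(\beta)<0$ for some $\beta>0$.
\end{thm}

\begin{proof}
Put $N=N(t)$ and $U_k=G_{\al(t)}\circ\dots\circ G_{\al(\tau^{k-1}t)}(X(\tau^kt))$, with $U_0=X(t)$. By \eqref{main}, $|U_k-U_{k+1}|\le L_k(t)|Z(\tau^kt)|$ for $k<N$. Thus
\begin{equation}\label{tele}
|X(t)|\le\sum_{k<N}L_k(t)|Z(\tau^kt)|+L_N(t)\|\xi\|.
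\end{equation}
Let $\theta>\max\{\chi(Z),\overline R(\gamma)\}$. Then $|Z(s)|\le Ce^{\theta s}$. By the definition of $\rho_\pm$, we also have $\gamma k\le\theta(t-\tau^kt)+C$ for all $t$ and $k$. Lemma \ref{lem:all} shows that each term in \eqref{tele} is at most $C(1+t)^{2/\beta}e^{\theta t}$. There are $O(1+t)$ terms, so $\chi(X)\le\theta$.

Now suppose that the equation is mean-square exponentially stable with rate $\lambda$. Doob's inequality and \eqref{growth} give $\E\sup_{k\le t\le k+1}|Z(t)|^2\le Ce^{-\lambda k}$. By the Borel--Cantelli lemma, $\chi(Z)\le-\lambda/2$ a.s. If $h(\delta)+\Lambda_\nu(\beta)<0$, we may take $\gamma<0$.
\end{proof}

\begin{cor}\label{cor:mono}
Under the assumptions of Theorem \ref{thm:ms}, Eq.~\eqref{main} is almost surely exponentially stable if $h(\delta)<-2\ln\bar\ka$. This holds whenever $\tau$ is nondecreasing.
\end{cor}

\begin{proof}
We have $\ka(\bi)\le\ka_{i_1}\cdots\ka_{i_n}$. Successive conditioning and \eqref{kbar} give $\Lambda_\nu(2)\le2\ln\bar\ka$. Apply Theorem \ref{thm:up} and Lemma \ref{lem:ent}(a).
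\end{proof}

For a linear neutral term, $\Lambda_\nu(2)$ can be bounded from mean-square stability alone, without (H). In this case we write $A_0(t)$ for the identity and
\[
A_n(t)=D_{\al(t)}D_{\al(\tau t)}\cdots D_{\al(\tau^{n-1}t)},\qquad\text{so that } L_n(t)=\|A_n(t)\|.
\]
Iterating \eqref{main} gives, for $n\le N(t)$,
\begin{equation}\label{iter}
X(t)=\sum_{k<n}A_k(t)Z(\tau^kt)+A_n(t)X(\tau^nt).
\end{equation}
For fixed $k$, the level sets $\{t:\tau^kt=x\}$ are disjoint. Hence the set
\begin{equation}\label{exc}
\mathcal N=\big\{x:\ \{t:\tau^kt=x\}\text{ has positive Lebesgue measure for some }k\big\}
\end{equation}
is countable.

\begin{lem}\label{lem:bump}
Let $\delta$ be continuous and $T$-periodic, with $\tau$ constant on no interval, and let the neutral term be linear. If Eq.~\eqref{main} is mean-square exponentially stable with rate $\lambda$, then $\Lambda_\nu(2)\le-\lambda r_0$.
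\end{lem}

\begin{proof}
Call $t$ \emph{regular} if no $\tau^kt$, $k\ge0$, lies in the countable set $(\mathcal N\cup\{\tau(0)\})+T\Z$. The level sets of each $\tau^k$ are closed and nowhere dense. By Baire's theorem, the regular points are dense.

Let $t\ge0$ be regular, $N=N(t)$ and $x=\tau^Nt\in[-r,0)$. For a unit vector $v$, let $(X_l,Z_l)$ be the solution with initial function $\xi_l(s)=\max\{1-l|s-x|,0\}v$. Since $x\notin\{0,\tau(0)\}$, we have $Z_l(0)=0$ for large $l$. Put
\[
z_l(s)=\sup_{0\le u\le s}\E|Z_l(u)|^2,\qquad b_l(s)=|\xi_l(\tau^{N(s)}s)|^2.
\]
By \eqref{iter} and \eqref{growth},
\[
z_l(s)\le C\int_0^s\big(z_l(u)+b_l(u)\big)du\quad\text{for } 0\le s\le t.
\]
Since $x\notin\mathcal N$, the bounded functions $b_l$ tend to zero almost everywhere. Gronwall's inequality gives $z_l(t)\to0$. By \eqref{iter}, $X_l(t)\to A_N(t)v$ in $L^2(\P)$, and so $\E|A_N(t)v|^2\le Ke^{-\lambda t}$. Summing over an orthonormal basis and averaging over $i_0$ yields
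\[
\E\bar L_{N(t)}(t)^2\le dKe^{-\lambda t}.
\]

Now let $n\ge T/r_0$ and let $t$ be any regular point. The function $t\mapsto\E\bar L_n(t)^2$ is $T$-periodic, so we may assume $\tau^nt\in[-T,0)$. Then $t\ge nr_0-T\ge0$ and $0\le n-N(t)\le T/r_0$. Hence $\bar L_n(t)\le C\bar L_{N(t)}(t)$, and $\E\bar L_n(t)^2\le Ce^{-\lambda r_0n}$. The left side is continuous in $t$, so this bound holds for all $t$.
\end{proof}

\section{Instability of the exact solutions}\label{sec:un}

We now show that the entropy in Theorem \ref{thm:up} cannot be removed. We use the following assumption.
\begin{itemize}
\item[(L)] The delay is continuous and $T$-periodic. The neutral term is linear, the matrices $D_i$ are invertible, and they have no common invariant subspace other than $\{0\}$ and $\R^d$.
\end{itemize}
For $d=1$, the condition on the matrices says only that $D_i\ne0$. Put
\[
b=\max_i\ln\max\{\|D_i\|,\|D_i^{-1}\|\}\ge0.
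\]
The plan is to follow a jump of $X$ along the tree of its preimages under $\tau$. Since $Z$ is continuous, the jump is multiplied by the matrices $D_i$ and is not affected by $f$ or $g$.

Let $\Pi_n$ be a product of $n$ independent matrices, each equal to $D_i$ with probability $\pi_i$. Define
\[
\Psi_n(x)=\inf_{|v|=1}\P(|\Pi_nv|\ge e^x).
\]
The first lemma is a lower bound of Cram\'er type. Its use of irreducibility is similar to that in \cite{F}.

\begin{lem}\label{lem:ld}
Assume {\rm(L)}. Let $0<h<\infty$ and $\gamma<\gamma_*(h)$. There are $h'\in(0,h)$ and $n_0\in\N$ such that $\Psi_n(n\gamma)\ge e^{-nh'}$ for all multiples $n$ of $n_0$.
\end{lem}

\begin{proof}
Let $\mathcal D$ be the finite set of products of at most $d-1$ matrices $D_i$, including the identity. For $v\ne0$, the set $\mathcal Dv$ spans $\R^d$. Otherwise the spans obtained from longer and longer products would stabilize at a proper invariant subspace. By compactness, there is $c>0$ with $\max_{D\in\mathcal D}|ADv|\ge c\|A\|$ for all matrices $A$ and unit vectors $v$. Thus, for given $v$ and $x$, some $D\in\mathcal D$ satisfies
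\[
\P(|\Pi_nDv|\ge ce^x)\ge\P(\|\Pi_n\|\ge e^x)/\#\mathcal D.
\]
In $\Pi_{n+d}v$, prescribe the factors that act first to be those of $D$, and use the next $n$ factors as $\Pi_n$. The remaining factors shrink vectors by at most $e^{-bd}$. This gives
\begin{equation}\label{irr}
\P(\|\Pi_n\|\ge e^x)\le C\,\Psi_{n+d}(x-C)\quad\text{for all } n,x.
\end{equation}

Independence gives $\Psi_{n+n'}(x+x')\ge\Psi_n(x)\Psi_{n'}(x')$. Hence the set
\[
\mathcal C=\{(x,y):\Psi_n(nx)\ge e^{-ny}\text{ for some }n\}
\]
is closed under midpoints, and its closure is convex. By the same inequality, it suffices to find a point of $\mathcal C$ with $x>\gamma$ and $y<h$.

Suppose there is none. Separating $\mathcal C$ from this open quadrant gives $\beta,c'\ge0$, not both zero, with $\beta x-c'y\le\beta\gamma-c'h$ on $\mathcal C$. Since $(-b,0)\in\mathcal C$ and $h>0$, we must have $\beta>0$.

If $c'>0$, normalize it to $1$. Then $\Psi_n(x)\le e^{-\beta x+n(\beta\gamma-h)}$ for all $n$ and $x$. Since $|\ln\|\Pi_n\||\le bn$, summing \eqref{irr} over integers $x$ gives $\E\|\Pi_n\|^\beta\le Cne^{n(\beta\gamma-h)}$. Thus $h+\Lambda(\beta)\le\beta\gamma$.

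If $c'=0$, then $\Psi_n(x)=0$ for $x>n\gamma$. By \eqref{irr}, $\|\Pi_n\|\le Ce^{n\gamma}$, so $\Lambda(\beta')\le\beta'\gamma$ for all $\beta'>0$.

In both cases $\gamma_*(h)\le\gamma$, a contradiction.
\end{proof}

An \emph{$s$-horseshoe} of a continuous circle map $F$ is a closed arc together with $s$ closed subarcs, with disjoint interiors, each of which $F$ maps onto the arc. We use Misiurewicz's horseshoe theorem in the following form \cite[Theorem B]{LM}: if the topological entropy of $F$ exceeds $h'>0$, then some iterate $F^k$ has an $s$-horseshoe with $\ln s>kh'$.

\begin{lem}\label{lem:hs}
Let $\delta$ be continuous and $T$-periodic, $0<h'<h(\delta)$ and $n_0\in\N$. There are a multiple $n\ge T/r_0$ of $n_0$, a number $M\in T\N$, a compact interval $I$ of length less than $T$, and disjoint compact intervals $I_1,\dots,I_B\subset I$ such that
\[
B\ge2e^{nh'}\qquad\text{and}\qquad\tau^n(I_u+M)=I\quad\text{for } u=1,\dots,B.
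\]
\end{lem}

\begin{proof}
Take $k$ and $s$ from the horseshoe theorem, using Lemma \ref{lem:ent}(b). For $n=kl$, the $n$th iterate has an $s^l$-horseshoe on the same arc. Lift the arc to an interval $I$, and keep every second subinterval, so that those kept are disjoint. Each is mapped by $\tau^n$ onto $I-M'$ for some $M'\in T\Z$. If $n\ge T/r_0$, then $0<M'\le nr+T$. Hence one value $M$ is shared by at least $s^l/(Cn)$ of the subintervals. This number exceeds $2e^{nh'}$ when $l$ is a large multiple of $n_0$.
\end{proof}

A continuous function that takes values $a<a'$ at two points has a strictly monotone right inverse on $[a,a']$. Indeed, move from the first point to the second, and assign to each $x\in[a,a']$ the first point where the value is $x$. In the setting of Lemma \ref{lem:hs}, choose such right inverses $\phi_u:I\to I_u+M$ of $\tau^n$. Extend them to $I+T\Z$ by $\phi_u(x+T)=\phi_u(x)+T$. For a word $\bu=(u_1,\dots,u_k)$, put
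\[
x^\bu=\phi_{u_k}\circ\dots\circ\phi_{u_1}(x),\qquad\text{so that }\tau^{n|\bu|}(x^\bu)=x.
\]

\begin{lem}\label{lem:tree}
Assume {\rm(L)}. Let $0<h\le h(\delta)$, $h<\infty$ and $\gamma<\gamma_*(h)$. The objects in Lemma \ref{lem:hs} and a number $\nu_0$ can be chosen so that the following holds. If $\nu\ge\nu_0$, $x\in I+T\Z$, $v\ne0$, and the chain starts in any state at any time not later than $x$, then
\begin{equation}\label{tree}
\limsup_{k\to\infty}\frac1{nk}\ln\max_{|\bu|=k}|A_{nk}(x^\bu)v|\ge\gamma\quad\text{a.s.}
\end{equation}
\end{lem}

\begin{proof}
Fix $\gamma_1\in(\gamma,\gamma_*(h))$. By Lemmas \ref{lem:ld} and \ref{lem:hs}, we can arrange that
\begin{equation}\label{super}
B\,\Psi_n(n\gamma_1)\ge2.
\end{equation}
Write $v_\bu=A_{n|\bu|}(x^\bu)v$, and let $x^+$ be the right endpoint of the translate of $I$ that contains $x$. Let $l\ge2$ be an integer, to be chosen in Step 3.

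\medskip\noindent{\bf Step 1: separation of times.}
A \emph{node} is a pair $(\bu,j)$ with $1\le|\bu|\le l^2$ and $0\le j<n$. Its \emph{time} is $\tau^j(x^\bu)$, and its \emph{label} is the value of $\al$ at that time. Its \emph{depth} is $n|\bu|-j$, and its \emph{parent} is $\bu$ with the last letter removed.

We claim that there is $\eta\in(0,r_0)$, independent of $x$, such that the times of two nodes differ by at least $\eta$ unless they have the same depth and the same parent. If the depths are $k<k'$, then $\tau^k$ sends the first time to $x$ and the second to a point at least $x+r_0$. If the depths agree and the parents differ, consider the first position where the words differ, with letters $u\ne u'$. An iterate of $\tau$ sends the two times into $I_u+c$ and $I_{u'}+c$, for a common $c$. In both cases an iterate of order at most $nl^2$ separates the times by a fixed amount. These iterates are uniformly continuous on $\R$, which proves the claim.

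\medskip\noindent{\bf Step 2: decoupling.}
Condition on $\F_{x^+}$. List $x^+$ and the distinct later node times in increasing order. The values of $\al$ along this list form a Markov chain. Whenever a gap in the list is at least $\eta$, replace the transition matrix by the matrix with all rows equal to $\pi$. Call the resulting law of the labels $\widetilde\P$. Its total variation distance from the true conditional law is at most
\begin{equation}\label{tv}
nl^2B^{l^2}\sup_{s\ge\eta}\max_i\sum_j|P_{ij}(s)-\pi_j|,
\end{equation}
which tends to zero as $\nu\to\infty$.

Cut the list into clusters at the gaps of length at least $\eta$. Under $\widetilde\P$ the clusters are independent, and each label outside the first cluster has law $\pi$. By Step 1, the nodes of a cluster share their depth and their parent. A node with a nonempty parent has time at least $x+(n+1)r_0\ge x^++r_0$. Hence no such node is in the first cluster.

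Consequently, under $\widetilde\P$, the families of labels belonging to different parents are independent. Moreover, for $|\bu|\ge2$, the matrix $A_n(x^\bu)$ has the law of $\Pi_n$.

\medskip\noindent{\bf Step 3: selection.}
Call a word $\bu u$ a \emph{good child} of $\bu$ if $|v_{\bu u}|\ge e^{n\gamma_1}|v_\bu|$. Note that $v_{\bu u}=A_n(x^{\bu u})v_\bu$. Start by selecting all $B^l$ words of length $l$.

Suppose that $B^l$ words of length $k$ have been selected, where $l\le k<l^2$. Condition on the labels of all nodes $(\bu,j)$ with $|\bu|\le k$. Under $\widetilde\P$, the numbers of good children of the selected words are then independent and lie in $[0,B]$. By \eqref{super}, each has mean at least $2$. By Chebyshev's inequality, their sum is less than $B^l$ with probability at most $B^{2-l}$. If the sum is at least $B^l$, select the first $B^l$ good children and continue.

With $\widetilde\P$-probability at least $1-l^2B^{2-l}$, we reach a word of length $l^2$ with
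\[
|v_\bu|\ge e^{-bnl+\gamma_1n(l^2-l)}|v|.
\]
Given $\zeta>0$, choose $l$ large, and then choose $\nu_0$ large using \eqref{tv}. For $\nu\ge\nu_0$ and all $x,v$, we obtain
\begin{equation}\label{block}
\P\Big(\max_{|\bu|=l^2}|v_\bu|\ge e^{(\gamma_1-\zeta)nl^2}|v|\ \Big|\ \F_{x^+}\Big)\ge1-\zeta.
\end{equation}

\medskip\noindent{\bf Step 4: iteration.}
Put $(x_0,v_0)=(x,v)$. Given $(x_k,v_k)$, let $\bu$ be the first word of length $l^2$ that maximizes $|A_{nl^2}(x_k^\bu)v_k|$. Set $x_{k+1}=x_k^\bu$ and $v_{k+1}=A_{nl^2}(x_k^\bu)v_k$.

The time $x_k^+=x^++kl^2M$ is deterministic. The pair $(x_k,v_k)$ takes finitely many values and is $\F_{x_k^+}$-measurable. So \eqref{block} applies at every step. By the strong law for bounded martingale differences, the steps at which the event in \eqref{block} fails have upper density at most $\zeta$, a.s. At those steps we still have $|v_{k+1}|\ge e^{-bnl^2}|v_k|$. Hence
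\[
\liminf_{k\to\infty}\frac{\ln|v_k|}{knl^2}\ge\gamma_1-\zeta-\zeta(|\gamma_1|+b)\quad\text{a.s.}
\]
The right side exceeds $\gamma$ for small $\zeta$.
\end{proof}

For a switching time $\sigma$ of the chain, put
\[
J_\sigma=(D_{\al(\sigma)}-D_{\al(\sigma-)})X(\tau\sigma).
\]

\begin{thm}\label{thm:low}
Assume {\rm(L)}. Let $0<h\le h(\delta)$, $h<\infty$ and $\gamma<\gamma_*(h)$. There are $\nu_0$ and a nonempty open interval $W\subset(0,r)$ with $\tau(W)\subset(-r,0)$, both independent of $f$ and $g$, with the following property. For $\nu\ge\nu_0$, every solution satisfies $\chi(X)\ge\underline R(\gamma)$ a.s.\ on the event
\[
\mathcal E=\{J_\sigma\ne0\text{ for some switching time }\sigma\in W+T\N_0\}.
\]
If $\xi\equiv v$ and the vectors $D_iv$ are not all equal, then $\P(\mathcal E)>0$, and $\P(\mathcal E)\to1$ as $\nu\to\infty$.
\end{thm}

\begin{proof}
Take the objects of Lemma \ref{lem:tree}. After a translation by a multiple of $T$, we may assume $I\subset(-\infty,0)$.

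\medskip\noindent{\bf Step 1: choice of $W$.}
Pick $y\in I\setminus\{\tau^k(0):k\ge0\}$ and a word $\bu_0$ with $y^{\bu_0}>0$. The orbit of $y^{\bu_0}$ passes through $y$, so it avoids $0$. Let $\tau^j(y^{\bu_0})$ be its last positive point. This point lies in $(0,r)$, and its image lies in $(-r,0)$.

Let $I'$ be the translate of $I$ containing $y^{\bu_0}$. The interval $\tau^j(I')$ is nondegenerate, since a further iterate of it covers $I$. It therefore contains an open interval $W\subset(0,r)$, of length less than $T$, with $\tau(W)\subset(-r,0)$. Choose a strictly monotone right inverse $\phi_0:W\to I'$ of $\tau^j$, and extend it by $\phi_0(s+T)=\phi_0(s)+T$. The maps
\[
\Phi_\bu(s)=\phi_0(s)^\bu
\]
are strictly monotone on each translate of $W$. Together they have only countably many discontinuities.

The event $\mathcal E$ contains the event that $\al$ visits, during $W$, two modes with different values of $D_iv$, when $\xi\equiv v$. This proves the last assertion of the theorem.

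\medskip\noindent{\bf Step 2: the initial jump.}
Let $\sigma$ be the $k_0$th switching time, for a fixed $k_0$. We work on the $\F_\sigma$-measurable event $\{\sigma\in W+T\N_0,\ J_\sigma\ne0\}$. Since $\sigma$ has a density, all the maps $\Phi_\bu$ are a.s.\ continuous at $\sigma$.

An earlier switching time $\sigma'$ a.s.\ avoids the countable set $\mathcal N$ in \eqref{exc}, and $\sigma$ has a conditional density given $\F_{\sigma'}$. Hence, a.s., none of the points $\tau^k\sigma$, $k\ge1$, is a switching time. The process $X$ is continuous at every point of $[-r,0]$. By \eqref{main}, it is continuous at $t>0$ if $\al$ is continuous at $t$ and $X$ is continuous at $\tau t$. Induction along the orbit shows that $X$ is continuous at $\tau\sigma$. Therefore
\[
X(\sigma+)-X(\sigma-)=J_\sigma.
\]

\medskip\noindent{\bf Step 3: propagation.}
For a word $\bu$, put $t=\Phi_\bu(\sigma)$ and $N=j+n|\bu|$, so that $\tau^Nt=\sigma$. The times $\tau^kt$, $k<N$, are $\F_\sigma$-measurable and larger than $\sigma$. Almost surely, for all $\bu$, none of them is a switching time. By \eqref{iter}, for $s$ near $t$,
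\[
X(s)=\sum_{k<N}A_k(t)Z(\tau^ks)+A_N(t)X(\tau^Ns).
\]
Substitute $s=\Phi_\bu(\sigma\pm\zeta)$, subtract, and let $\zeta\downarrow0$. The terms containing $Z$ cancel in the limit, and the difference tends to $A_N(t)J_\sigma$. Thus
\begin{equation}\label{spike}
\sup_{|s-t|\le1}|X(s)|\ge\tfrac12|A_N(t)J_\sigma|=\tfrac12|A_{n|\bu|}(x^\bu)v'|,
\end{equation}
where $x=\phi_0(\sigma)$ and $v'=A_j(x)J_\sigma\ne0$.

Given $\F_\sigma$, the point $x$ is fixed, and $v'$ belongs to the fixed finite set $\{D_{i_1}\cdots D_{i_j}J_\sigma\}$. The event in \eqref{tree} is jointly measurable in $x$, the vector and the path of $\al$. By the strong Markov property and Lemma \ref{lem:tree}, \eqref{tree} holds a.s.\ for $(x,v')$.

As $|\bu|\to\infty$, the ratio $(t-\sigma)/N$ has all its limit points in $[\rho_-,\rho_+]$. So \eqref{spike} gives $\chi(X)\ge\underline R(\gamma)$. A union over $k_0$ completes the proof.
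\end{proof}

The upper and lower bounds now give the critical entropy.

\begin{cor}\label{cor:thr}
Assume {\rm(L)}. Suppose that the $D_i$ are not all equal and that $\Lambda(\beta_1)>0$ for some $\beta_1>0$. Put
\[
h_c=-\inf_{\beta>0}\Lambda(\beta).
\]
Then the following hold for all sufficiently large $\nu$, uniformly in $f$ and $g$.
\begin{itemize}
\item[\rm(a)] If $h(\delta)<h_c$, then mean-square exponential stability implies almost sure exponential stability.
\item[\rm(b)] If $h(\delta)>h_c$, then some solution satisfies $\P(\chi(X)>0)>0$.
\end{itemize}
\end{cor}

\begin{proof}
Part (a) follows from \eqref{mix} and Theorem \ref{thm:up}.

For (b), note that $h_c\ge0$, because $|\Lambda(\beta)|\le b\beta$. Choose a finite $h\in(h_c,h(\delta)]$. By Jensen's inequality, $\Lambda(\beta)/\beta$ is nondecreasing. Considering $\beta\le\beta_1$ and $\beta\ge\beta_1$ separately, we get
\[
\gamma_*(h)\ge\min\{h-h_c,\Lambda(\beta_1)\}/\beta_1>0.
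\]
Apply Theorem \ref{thm:low} with $\gamma\in(0,\gamma_*(h))$.
\end{proof}

\begin{rem}\label{rem:exact}
The condition $\Lambda(\beta_1)>0$ holds for some $\beta_1$ as soon as some product of the $D_i$ has spectral radius greater than $1$. For $d=1$ it means $\max_i|D_i|>1$.

The two bounds can also determine the exponent itself. Assume (L), $0<h(\delta)<\infty$ and $\rho_-=\rho_+=\rho$, and let $\zeta>0$. We always have $\chi(Z)\le\chi(X)$. Theorems \ref{thm:up} and \ref{thm:low} and \eqref{mix} show that, for all large $\nu$, a.s.\ on the corresponding event $\mathcal E$,
\[
\max\Big\{\chi(Z),\frac{\gamma_*(h(\delta))}\rho-\zeta\Big\}\le\chi(X)\le\max\Big\{\chi(Z),\frac{\gamma_*(h(\delta))}\rho+\zeta\Big\}.
\]
\end{rem}

We can now answer the question posed in the introduction.

\begin{thm}\label{thm:iff}
Let $\delta$ be continuous and periodic.
\begin{itemize}
\item[\rm(a)] Suppose that $\tau$ is constant on no interval and that the neutral term is linear. If Eq.~\eqref{main} is mean-square exponentially stable with a rate $\lambda>h(\delta)/r_0$, then it is almost surely exponentially stable.
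\item[\rm(b)] If $0<\lambda<h(\delta)/r$, there is a scalar linear equation with two modes and delay $\delta$ that is mean-square exponentially stable with rate $\lambda$ and has a solution with $\chi(X)>0$ a.s.
\end{itemize}
Consequently, if $\tau$ is constant on no interval, then mean-square exponential stability implies almost sure exponential stability for all equations with delay $\delta$ and a linear neutral term if and only if $h(\delta)=0$.
\end{thm}

\begin{proof}
(a) By Lemma \ref{lem:bump}, $h(\delta)+\Lambda_\nu(2)<0$. Apply Theorem \ref{thm:up}.

(b) Choose a finite $h$ and $a>0$ with $\lambda r<\ln\cosh2a<h\le h(\delta)$. Take $D_1=e^{-a}$, $D_2=e^a$, and a two-state generator with $\pi_1/\pi_2=e^{4a}$. Then
\[
e^{\Lambda(\beta)}=\frac{\cosh((\beta-2)a)}{\cosh2a},\qquad h_c=-\Lambda(2)=\ln\cosh2a.
\]
With $z=x-D_iy$, take $f=-(\lambda+1)z$ and $g=z$. Condition (H) holds with $p_i=1$, $c_0=2\lambda+1$ and $c_1=c_2=0$. As $\nu\to\infty$, $\bar\ka^2\to1/\cosh2a<e^{-\lambda r}$. Hence \eqref{rate} holds for large $\nu$, and Theorem \ref{thm:ms} gives mean-square stability with rate $\lambda$.

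Take $\xi\equiv1$ and $i_0=1$. Then $Z$ is a geometric Brownian motion with $Z(0)=1-e^{-a}>0$. By \eqref{iter}, $X>0$, so $J_\sigma\ne0$ at every switching time. The chain a.s.\ switches at some time in $W+T\N_0$, and thus $\P(\mathcal E)=1$. As in the proof of Corollary \ref{cor:thr}, $\gamma_*(h)>0$. Theorem \ref{thm:low} gives $\chi(X)>0$ a.s.\ for large $\nu$.
\end{proof}

\section{Stability of EM approximations}\label{sec:em}

Let the step size $\e<r_0$ be such that $r/\e$ is an integer. Put $\al_n=\al(n\e)$, $R_n=\lfloor\delta(n\e)/\e\rfloor\ge1$ and $\Delta w_n=w((n+1)\e)-w(n\e)$. Set $Y_n=\xi(n\e)$ for $-r/\e\le n\le0$. For $n\ge0$, define
\begin{equation}\label{EM}
\begin{aligned}
Z_n&=Y_n-G(Y_{n-R_n},\al_n),\\
Z_{n+1}&=Z_n+f(Y_n,Y_{n-R_n},\al_n)\e+g(Y_n,Y_{n-R_n},\al_n)\Delta w_n.
\end{aligned}
\end{equation}
This is the explicit scheme of \cite{LY} with a variable lag. In \cite{YT} the neutral term is evaluated one step earlier. We use \eqref{EM} so that $f$, $g$ and $G$ receive the same delayed value, as (H) requires.

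\begin{thm}\label{thm:em}
Let the assumptions of Theorem \ref{thm:ms} hold, and let $\lambda\in(0,c_0)$ satisfy \eqref{rate}. There is $\e_0>0$, depending on the delay only through $r_0$ and $r$, such that for $\e\le\e_0$,
\[
\E|Y_n|^2\le Ce^{-\lambda n\e}\E\|\xi\|^2\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{\ln|Y_n|}{n\e}\le-\frac\lambda2\quad\text{a.s.}
\]
In particular, this holds for the equations constructed in Theorem \ref{thm:iff}{\rm(b)}.
\end{thm}

\begin{proof}
Write $f_n$ and $g_n$ for the coefficients in \eqref{EM}. By independence,
\[
\E\big[p_{\al_{n+1}}|Z_{n+1}|^2\,\big|\,\F_{n\e}\big]=\sum_jP_{\al_nj}(\e)p_j\,\big(|Z_n|^2+\e(2Z_n^\top f_n+|g_n|^2)+\e^2|f_n|^2\big).
\]
Expand $P(\e)$ to first order, and use (H) and \eqref{growth}. The right side is at most
\[
p_{\al_n}\big((1-c_0\e)|Z_n|^2+\e(c_1+C_1\e)|Y_n|^2+\e(c_2+C_1\e)|Y_{n-R_n}|^2\big),
\]
with $C_1$ independent of $\e$ and $\delta$.

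Let $y_*$ and $z_*$ be the maxima of $e^{\lambda n\e/2}\|Y_n\|_2$ and $e^{\lambda n\e/2}\|Z_n\|_2$ over $n\le n_1$, and put $a=(\E\|\xi\|^2)^{1/2}$. For $c_0\e<1$,
\[
\e\sum_{k\ge0}(1-c_0\e)^ke^{\lambda(k+1)\e}=\frac\e{e^{-\lambda\e}-1+c_0\e}\le\frac1{c_0-\lambda}.
\]
Iterating the one-step bound therefore gives
\[
z_*^2\le Ca^2+\frac{r_p\big(c_1+C_1\e+(c_2+C_1\e)e^{\lambda r}\big)}{c_0-\lambda}\,y_*^2.
\]
Define $\bar\ka_\e$ as $\bar\ka$, with $r_0-\e$ in place of $r_0$. Since $r_0-\e\le R_n\e\le r$, the argument of Theorem \ref{thm:ms} gives
\[
y_*\le Ca+z_*+\bar\ka_\e e^{\lambda r/2}y_*.
\]
As $\e\to0$, $\bar\ka_\e\to\bar\ka$. By \eqref{rate}, $y_*\le Ca$ for small $\e$, uniformly in $n_1$. The almost sure bound follows from Chebyshev's inequality and the Borel--Cantelli lemma.
\end{proof}

\begin{rem}
The exact solution is large only on a thin set of times. If it is mean-square exponentially stable with rate $\lambda$ and $\lambda'<\lambda$, Fubini's theorem shows that $\{t\ge0:|X(t)|^2>e^{-\lambda't}\}$ a.s.\ has finite Lebesgue measure. Even exact values of $X$, sampled on a fixed uniform grid, tend to zero a.s.
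\end{rem}

The following example shows that the instability occurs at a moderate switching speed.

\begin{exm}
We take the generator from the example in \cite{YT} and allow the frequency of its delay to vary:
\[
Q=\begin{bmatrix}-1&1\\3&-3\end{bmatrix},\qquad\nu=1,\qquad\delta(t)=2-\cos\omega t.
\]
Thus $r_0=1$, $r=3$ and $\pi=(\frac34,\frac14)$. Consider the scalar equation
\begin{equation}\label{ex}
Z(t)=X(t)-D_{\al(t)}X(t-\delta(t)),\qquad dZ=-Z\,dt+Z\,dw,\qquad D_1=\tfrac23,\quad D_2=\tfrac32.
\end{equation}
Condition (H) holds with $p_i=1$, $c_0=1$ and $c_1=c_2=0$. Moreover,
\[
\bar\ka^2=\tfrac{43}{48}+\tfrac{65}{48}e^{-4}<0.921.
\]
For every $\omega$, Eq.~\eqref{ex} is therefore mean-square exponentially stable with rate $0.027$, and its EM approximations with small steps tend to zero a.s. The critical entropy for fast switching is $h_c=\ln(2/\sqrt3)$.

For $\omega=1$, the map $\tau$ is increasing. By Corollary \ref{cor:mono}, Eq.~\eqref{ex} is almost surely exponentially stable.

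Now let $\omega=4\pi$ (here $\pi=3.14\ldots$), $\xi\equiv1$ and $i_0=1$. Then $Z>0$ and $X>0$, so
\[
X(t)\ge D_{\al(t)}X(\tau t).
\]
At the points of $\frac14\Z$, the value $\tau(t)$ is alternately $t-1$ and $t-3$. For any $x$, the interval $[x+1,x+3]$ contains eight consecutive such points. Each of the seven closed intervals between them contains a solution of $\tau(t)=x$. Taking the least solution in the first, third, fifth and seventh gives four preimages of $x$, with gaps at least $\frac14$.

Put $t_0=0$. Let $t_{k+1}$ be the first of the four preimages of $t_k$ at which $\al=2$, or the last of them if there is none. These are stopping times, and $k\le t_k\le3k$. Since $P_{11}(s)=\frac34+\frac14e^{-4s}$ and $P_{21}(s)\le\frac34$,
\[
\P(\al(t_{k+1})=1\mid\F_{t_k})\le\big(\tfrac34+\tfrac14e^{-4}\big)\big(\tfrac34+\tfrac14e^{-1}\big)^3<0.451.
\]
The strong law for martingale differences now gives
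\[
\chi(X)\ge\tfrac13(1-2\cdot0.451)\ln\tfrac32>0.013\quad\text{a.s.}
\]
Changing only the frequency of the delay has made almost every path exponentially unbounded. The mean-square bound and the stability of the EM approximations are unaffected.
\end{exm}

\section{Concluding remarks}\label{sec:con}

If every mode is contractive, \eqref{tele} controls the paths regardless of the delay. Once switching is used to stabilize the neutral term, mean-square and almost sure stability can differ. For linear neutral terms and continuous periodic delays with $\tau$ constant on no interval, the first implies the second for all equations exactly when the entropy of the delay vanishes.

Several questions remain. The critical value $h_c$ is established for fast switching, and the case $h(\delta)=h_c$ is not decided. At a fixed speed, the modes seen by nearby orbits are correlated, and we have no formula for the threshold. When $\rho_-<\rho_+$, our bounds do not determine the exponent; a topological pressure of the delay may be the appropriate replacement for the entropy. It would also be of interest to treat reducible families of matrices and equations with several delays.

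\end{document}
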